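# Polar Deconvolution with Inexact Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar deconvolution recovers $k$ structured signals from $m$ measurements of their sum. Its guarantee requires $k$ weights to be set exactly. This paper determines, up to a factor $\sqrt{\log k}$, how far a small relative error $\epsilon$ in the weights can move one recovered signal in the worst case. The signals lie in the unit ball of $\mathbb R^n$, are randomly rotated, and have descent cones of statistical dimension at most $\delta$. The measurements are Gaussian with $k\delta\lesssim m\le n/2$, and the noise is independent of the rotations. For arbitrary compact atomic sets, with high probability, the weights add to each signal an error of order at most
$$\epsilon\,\min\Big\{k\sqrt{\delta/m},\ 1+k^{3/2}\sqrt{\delta\log k}/m\Big\}.$$
For small $\epsilon$ and sufficiently large $n$, the same expression without the logarithm is a lower bound for sparse vectors and low-rank matrices whose nonzero entries or singular values have equal magnitude. The sample size $k^2\delta$ of the original analysis can therefore be lowered to $k\delta+k^{3/2}\sqrt{\delta\log k}$ without amplifying weight errors, and the term $k^{3/2}\sqrt\delta$ is necessary for this procedure.

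## I. Introduction

In a demixing problem, unknown signals $x_1^\natural,\dots,x_k^\natural\in\mathbb R^n$ must be told apart using only the data
$$b=M\sum_{i=1}^k x_i^\natural+\eta,\qquad \|\eta\|\le\alpha,$$
where $M$ is a known $m\times n$ matrix. Each signal comes with an atomic set $\mathcal A_i$, whose gauge $\gamma_{\mathcal A_i}$ serves as a convex measure of complexity.

### A. Polar deconvolution and its weights

Fan, Jeong, Joshi, and Friedlander [1] first estimate the sum by minimizing the gauge of $\sum_i\lambda_i\mathcal A_i$, and then split that estimate into components. This gauge is a polar convolution [2], so the possible *outputs* $(x_1^*,\dots,x_k^*)$ of the two stages are exactly the solutions of
$$\operatorname*{minimize}_{x_1,\dots,x_k}\ \max_i\ \gamma_{\mathcal A_i}(x_i)/\lambda_i\quad\text{subject to}\quad\Big\|M\sum_i x_i-b\Big\|\le\alpha. \tag{1}$$
Performance is measured by $\mathtt{maxerr}=\max_i\|x_i^*-x_i^\natural\|$.

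The analysis in [1] takes $\lambda_i$ exactly proportional to the unknown value $\gamma_{\mathcal A_i}(x_i^\natural)$. That paper closes by asking what happens when this choice is inaccurate. To study the question, write
$$\lambda_i=\omega_i\,\gamma_{\mathcal A_i}(x_i^\natural),\qquad \omega\in\Omega_\epsilon:=[1,1+\epsilon]^k,\qquad 0<\epsilon\le1 .$$
A common factor in the weights has no effect on (1), so this model covers errors of either sign. Weights estimated from data depend on the problem instance. We therefore seek bounds that hold for all $\omega\in\Omega_\epsilon$ at once.

### B. Three regimes

Suppose that each descent cone has statistical dimension at most $\delta$. The guarantee in [1] uses order $k^2\delta$ measurements. With exact side information, order $k\delta$ is known to be enough [3]. With inexact weights, an intermediate scale appears. The worst-case ratio $\mathtt{maxerr}/\epsilon$ is governed by
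$$\kappa:=\min\Big\{k\sqrt{\delta/m},\ 1+\kappa_1\Big\},\qquad \kappa_1:=\frac{k^{3/2}\sqrt\delta}{m}. \tag{2}$$

| Measurements, with $m\gtrsim k\delta$ | Order of $\kappa$ | Weight errors are |
|---|---|---|
| $m\lesssim k^{3/2}\sqrt\delta$ | $k^{3/2}\sqrt\delta/m$ | amplified |
| $k^{3/2}\sqrt\delta\lesssim m\lesssim k^2\delta$ | $1$ | passed on |
| $m\gtrsim k^2\delta$ | $k\sqrt{\delta/m}$ | damped |

The first regime occurs when $k$ is large compared with $\delta$. Theorems 1 and 2 give the precise statements and hypotheses.

### C. Related work

McCoy and Tropp [3] locate the phase transition for constrained demixing of randomly rotated signals. Like [1], they assume exact gauge information.

Misspecified parameters have been studied for a single signal. Oymak, Recht, and Soltanolkotabi [4, Theorem 2.6] bound the effect of one incorrect constraint radius, and Zhong and Shen [5] obtain bounds of this type for further constrained models. The estimate in [4] scales with the relative mismatch times the norm of the whole unknown, which for $k$ stacked unit signals is $\epsilon\sqrt k$. Berk, Plan, and Yilmaz [6], [7] prove that certain Lasso programs are sensitive to their one governing parameter. These results do not address how errors in many parameters combine in one component.

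| Reference | Number of signals | Inexact parameters | Order of $m$ |
|---|---|---|---|
| Oymak et al. [4] | $1$ | $1$ | $\delta$ |
| McCoy and Tropp [3] | $k$ | none | $k\delta$ |
| Fan et al. [1] | $k$ | none | $k^2\delta$ |
| This paper (Corollary 1) | $k$ | $k$ | $k\delta+k^{3/2}\sqrt\delta$, up to $\sqrt{\log k}$ |

Several of our tools are borrowed. Deleting a row to gain independence is in the tradition of leave-one-out analysis [8]. Lemma 2 is a standard net argument, as in [9]. Lemma 3 is Schechtman's argument [10], written for rotations. For sparse vectors we use the quotient property of Gluskin and Wojtaszczyk, as presented in [11, Chapter 11].

### D. Roadmap and contributions

Section II bounds the total error of all components. Section III bounds each component separately. Section IV shows that suitable weights steer error into one component. All proofs are in the Appendix. Under Assumption 1 below and $m\gtrsim k\delta$, the contributions are these.

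- A componentwise error bound for arbitrary compact atomic sets, uniform over the weights (Theorem 1). It rests on a symmetry of the chords of randomly projected convex sets (Proposition 2).
- A lower bound for flat sparse vectors and flat low-rank matrices in sufficiently high dimension (Theorem 2). For small $\epsilon$ it matches Theorem 1 up to $\sqrt{\log k}$.
- A separation between worst-case weights and weights fixed in advance. Errors in the latter are not amplified once $m\ge k\log k$.

### E. Notation and assumption

Norms without a subscript are Euclidean. The unit ball and sphere are $\mathbb B$ and $\mathbb S$, with dimension given by context. For a standard Gaussian vector $g$, the width of a set is $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$. The statistical dimension of a closed convex cone is $\delta(\mathcal D)=\mathbb E\|\operatorname{proj}_{\mathcal D}g\|^2$.

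The letters $C,c$ denote positive absolute constants that may change between lines. Subscripted constants are absolute and fixed, and $C_0$ is sufficiently large.

**Assumption 1 (Model).** Throughout, $k\ge2$ and $2\le m\le n/2$.

1. We have $x_i^\natural=Q_i\hat x_i$ and $\mathcal A_i=Q_i\hat{\mathcal A}_i$, where the $Q_i$ are independent and uniform on $\mathrm{SO}(n)$. The sets $\hat{\mathcal A}_i$ are fixed and compact. The vectors $\hat x_i$ are fixed, with $\|\hat x_i\|\le1$ and $0<\gamma_{\hat{\mathcal A}_i}(\hat x_i)<\infty$.
2. The entries of $M$ are independent standard Gaussians, $\|\eta\|\le\alpha$, and $(M,\eta)$ is independent of the rotations.
3. Let $\mathcal C_i=\{x:\gamma_{\hat{\mathcal A}_i}(x)\le\gamma_{\hat{\mathcal A}_i}(\hat x_i)\}$, and let $\mathcal D_i$ be the closed cone generated by $\mathcal C_i-\hat x_i$. The number $\delta\ge1$ satisfies $\delta(\mathcal D_i)\le\delta$ for all $i$.

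Each $\mathcal C_i$ is compact and convex, and contains $0$ and $\hat x_i$.

## II. Bounding the total error

We work with the unrotated errors $h_i=Q_i^T(x_i-x_i^\natural)$ and whitened measurements. Define
$$W=\sqrt{n/m}\,(MM^T)^{-1/2},\qquad A_i=WMQ_i,\qquad \mathcal E=W(\eta+\alpha\mathbb B).$$
Write $Ah=\sum_iA_ih_i$, and let $A_{-i}$ be $A$ without its $i$th block. Given $M$, the matrices $\sqrt{m/n}\,A_i$ are independent, and their rows form uniformly random orthonormal frames. Problem (1) becomes
$$\operatorname*{minimize}_{\tau\ge0,\ h}\ \tau\quad\text{subject to}\quad \hat x_j+h_j\in\tau\omega_j\mathcal C_j\ \text{ for all }j,\qquad Ah\in\mathcal E. \tag{3}$$

**Proposition 1 (Total error).** Let $m\ge C_0k\delta$. With probability at least $1-Ce^{-cm}$, every output for every $\omega\in\Omega_\epsilon$ satisfies
$$\Big(\sum_i\|x_i^*-x_i^\natural\|^2\Big)^{1/2}\le C\Big(\frac{\alpha}{\sqrt m}+\epsilon k\sqrt{\delta/m}\Big).$$

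In the range $m\gtrsim k^2\delta$ treated by [1], the weights thus contribute $O(\epsilon)$. For smaller $m$, we need to know how much of the total can fall on one signal.

## III. Localizing the error

### A. Chords of a random projection

Intersect a randomly projected convex set with a fixed line. The resulting chord is nearly centered at the point of the line closest to the origin. Hence, if the set contains one prescribed point, it almost certainly contains any prescribed point that is much shorter.

**Proposition 2 (Radial monotonicity).** Fix $M$ of full rank and an index $i$. Let $\mathcal K\subseteq R\mathbb B$ and $\mathcal E'\subseteq\nu'\mathbb B$ be fixed compact convex sets, and put $\mathcal P=A_{-i}\mathcal K+\mathcal E'$. If the fixed vectors $p\ne0$ and $q$ satisfy $\|p\|\ge\max\{2\|q\|,8\nu'\}$, then
$$\mathbb P\big[p\in\mathcal P,\ q\notin\mathcal P\big]\le2\exp\big(-cm\|p\|^2/R^2\big).$$

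The bound depends on $\mathcal K$ only through its radius, and it resolves distances as small as $R/\sqrt m$.

### B. The componentwise bound

Take $\mathcal P$ to be the set of residuals that the other $k-1$ signals can produce. A large error in signal $i$ gives a long vector in $\mathcal P$. Proposition 2 then forces $\mathcal P$ to surround the origin, which contradicts the optimality of $\tau$. The Appendix makes this precise.

**Theorem 1 (Stability under inexact weights).** Suppose that Assumption 1 holds and $m\ge C_0k\delta$. Fix $\epsilon\in(0,1]$.

a) With probability at least $1-C/m$, every output for every $\omega\in\Omega_\epsilon$ satisfies
$$\mathtt{maxerr}\le\frac{C\alpha}{\sqrt m}+C\epsilon\min\Big\{k\sqrt{\delta/m},\ 1+\frac{k^{3/2}\sqrt{\delta\log k}}{m}\Big\}.$$

b) Suppose also that $m\ge k\log k$, and fix $\omega\in\Omega_\epsilon$ in advance. With probability at least $1-C/m$, every output satisfies
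$$\mathtt{maxerr}\le\frac{C\alpha}{\sqrt m}+C\epsilon\min\big\{k\sqrt{\delta/m},\ 1\big\}.$$

## IV. Steering the error into one component

The extra term in Theorem 1(a) is needed for the two most common atomic sets.

**Definition 1.** The signals are *flat* in either of the following cases.

- *Sparse vectors.* Each gauge $\gamma_{\hat{\mathcal A}_i}$ is the 1-norm, and each $\hat x_i$ has exactly $s$ nonzero entries, all of magnitude $1/\sqrt s$. We set $\delta=3s\log(en/s)$.
- *Low-rank matrices.* Here $n=N^2$, each gauge is the nuclear norm on $N\times N$ matrices, and each $\hat x_i$ has exactly $s$ nonzero singular values, all equal to $1/\sqrt s$. We set $\delta=6sN$.

These values of $\delta$ satisfy Assumption 1. Indeed, $w(\mathcal D_i\cap\mathbb S)^2$ is at most $2s\log(n/s)+5s/4$ and $3s(2N-s)$, respectively [12, Propositions 3.10 and 3.11], and $\delta(\mathcal D_i)\le w(\mathcal D_i\cap\mathbb S)^2+1$ [13, Proposition 10.2].

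**Theorem 2 (Lower bound).** Suppose that Assumption 1 holds, the signals are flat, $\alpha=0$, and $C_0k\delta\le m\le n/C_0$. In the sparse case, suppose also that $m\le\sqrt{ns}$. Fix $\epsilon\in(0,1]$. With probability at least $1-Ce^{-c\sqrt m}$, both of the following hold.

a) For $\omega=(1,1+\epsilon,\dots,1+\epsilon)$, every output satisfies
$$\|x_1^*-x_1^\natural\|\ge c\,\epsilon\min\big\{k\sqrt{\delta/m},\ 1\big\}.$$

b) For some $\omega\in\{1,1+\epsilon\}^k$, every output satisfies
$$\|x_1^*-x_1^\natural\|\ge c\min\{1,\ \epsilon\kappa\},$$
where $\kappa$ is defined in (2).

The mechanism is as follows. Signals with the smaller weight are shrunk, which creates a total error of order $R=\epsilon k\sqrt{\delta/m}$. For one choice of these signals, about $R/\sqrt m$ leaks into the measured direction of the first signal. There are $e^{ck}$ well-separated choices, and the worst one leaks $\sqrt k$ times more. This gives $R\sqrt{k/m}=\epsilon\kappa_1$.

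### A. Comparison of error bounds

Theorem 2(a) shows that the weight term in Theorem 1(b) is optimal up to a constant. When $\epsilon\kappa\le1$, Theorem 2(b) shows that the weight term in Theorem 1(a) is optimal up to $\sqrt{\log k}$. That gap disappears once $m\ge k^{3/2}\sqrt{\delta\log k}$. Because $m\ge k$ implies $\kappa\ge\kappa_1$, the theorems give the following.

**Corollary 1 (Sample complexity).**

a) Under the hypotheses of Theorem 1, let $m\ge k^{3/2}\sqrt{\delta\log k}$. With probability at least $1-C/m$, we have $\mathtt{maxerr}\le C(\alpha/\sqrt m+\epsilon)$ for all $\omega\in\Omega_\epsilon$.

b) Under the hypotheses of Theorem 2, let $\Lambda>0$ satisfy $\Lambda\epsilon<c$ and $m<c\,k^{3/2}\sqrt\delta/\Lambda$. With probability at least $1-Ce^{-c\sqrt m}$, some $\omega\in\Omega_\epsilon$ forces $\mathtt{maxerr}>\Lambda\epsilon$.

For example, take $k\ge\delta$ and $m=\lceil C_0k\delta\rceil$ in Theorem 2. Exact weights then give exact recovery with high probability, by (4) below. Yet relative weight errors of size $\sqrt{\delta/k}$, which tends to zero as $k/\delta$ grows, can cause a constant error in a unit-norm signal.

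## V. Looking ahead

We do not know whether the factor $\sqrt{\log k}$ is needed. Unlike the guarantee in [1], our proofs require $m\le n/2$ and noise that is independent of the rotations, and it would be useful to lift both restrictions. Theorem 2 concerns program (1) and does not restrict decoders that avoid its weights.

## Appendix: Proofs

### A. Lemmas

**Lemma 1 (Standard facts).**

a) Let $\theta$ have independent blocks, each uniform on the unit sphere of a space of dimension $d\ge3$. If $f$ is $L$-Lipschitz, then $\mathbb P[|f(\theta)-\mathbb Ef(\theta)|\ge t]\le2e^{-cdt^2/L^2}$ [14, Chapters 2 and 5].

b) If a process on $\mathcal T$ has subgaussian increments $\|X_v-X_{v'}\|_{\psi_2}\le L\|v-v'\|$, then with probability at least $1-2e^{-u^2}$,
$$\sup_{v,v'}|X_v-X_{v'}|\le CL\big(w(\mathcal T)+u\operatorname{diam}\mathcal T\big).$$
This is due to Talagrand [15, Theorems 8.5.5 and 8.6.1].

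c) If $\mathcal Z\subseteq\mathcal T$ is $t$-separated, then $w(\mathcal T)\ge ct\sqrt{\log|\mathcal Z|}$. This is Sudakov's inequality [15, Theorem 7.4.1].

d) Let $G$ be an $m\times n$ standard Gaussian matrix with $m\le n/2$. With probability at least $1-Ce^{-cm}$, its singular values lie in $[\sqrt n/4,2\sqrt n]$, and the image of the unit 1-norm ball contains $c\sqrt{\log(en/m)}\,\mathbb B$ [11, Theorems 9.26 and 11.19].

From now on we condition on $(M,\eta)$ and assume the singular value bounds in (d) for $M$. Then $\mathcal E$ is a fixed compact convex set, and
$$0\in\mathcal E\subseteq\nu\mathbb B,\qquad \nu:=8\alpha/\sqrt m .$$

**Lemma 2 (Embedding).** There is $c_1\in(0,1)$ with the following property. If a fixed set $\mathcal T$ of unit vectors in $\mathbb R^{kn}$ has $w(\mathcal T)\le c_1\sqrt m$, then $1/2\le\|Ah\|\le2$ on $\mathcal T$ with probability at least $1-Ce^{-cm}$.

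*Proof.* For fixed $h$, the vector $Ah$ has the law of $WM\sum_j\|h_j\|\theta_j$, with $\theta_j$ independent and uniform on the sphere of $\mathbb R^n$. This function of $\theta$ is $\sqrt{n/m}\,\|h\|$-Lipschitz and has mean zero, and $\mathbb E\|Ah\|^2=\|h\|^2$. Lemma 1(a) gives
$$\|\langle y,Ah\rangle\|_{\psi_2}\le C\|y\|\|h\|/\sqrt m .$$
It also shows that a fixed unit vector $h$ satisfies $|\|Ah\|-1|\le1/4$, except with probability $Ce^{-cm}$.

For $t\in(0,1)$, let $\mathcal T'=(\mathcal T-\mathcal T)\cap t\mathbb B$. The process $\langle y,Av\rangle/t$ on $\mathcal T'\times t\mathbb B$ satisfies Lemma 1(b) with $L=C/\sqrt m$. Its index set has width at most $2w(\mathcal T)+t\sqrt m$ and diameter at most $3t$. Taking $u=\sqrt m$ gives $\sup_{v\in\mathcal T'}\|Av\|\le C(c_1+t)$.

Choose $t$ so that this bound is at most $1/4$ whenever $c_1\le t$. By Lemma 1(c), $\mathcal T$ has a $t$-net of size at most $\exp(Cc_1^2m/t^2)$. For small $c_1$, a union bound over the net completes the proof. ∎

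**Lemma 3 (Uniform deviation).** Fix a 1-Lipschitz function $f:\mathbb R^m\to\mathbb R$ and a set $\mathcal T$ of unit vectors in $\mathbb R^n$. With probability at least $1-2e^{-u^2}$,
$$\sup_{v,v'\in\mathcal T}|f(A_iv)-f(A_iv')|\le C\big(w(\mathcal T)+u\big)/\sqrt m .$$

*Proof.* The vectors $v_\pm=(v\pm v')/2$ are orthogonal. Given $Q_iv_+$, the vector $Q_iv_-$ is uniform on the sphere of radius $\|v_-\|$ in $(Q_iv_+)^\perp$. The difference $f(A_iv)-f(A_iv')$ is an odd, $2\sqrt{n/m}$-Lipschitz function of $Q_iv_-$. By Lemma 1(a), its subgaussian norm is at most $C\|v-v'\|/\sqrt m$. Apply Lemma 1(b). ∎

**Lemma 4 (Deleting a row).** Fix a unit vector $a\in\mathbb R^m$ and let $\Pi=I-aa^T$. Given the matrices $\Pi A_j$, the vectors $g_j=A_j^Ta$ are independent. Each is uniform on the sphere of radius $\sqrt{n/m}$ in $\ker(\Pi A_j)$, which has dimension $d=n-m+1>n/2$.

*Proof.* Use an orthonormal basis of $\mathbb R^m$ that ends with $a$. The last vector of a uniformly random orthonormal frame is uniform on the unit sphere orthogonal to the preceding vectors. ∎

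**Lemma 5 (Separation).** If $(\tau,h)$ solves (3) with $\tau>0$, there is a unit vector $y$ such that $\langle y,Ah'-e\rangle\le0$ whenever $e\in\mathcal E$ and $\hat x_j+h_j'\in\tau\omega_j\mathcal C_j$ for all $j$.

*Proof.* For $0\le\tau'<\tau$, the compact convex set $\sum_jA_j(\tau'\omega_j\mathcal C_j-\hat x_j)-\mathcal E$ misses the origin. Separate it from the origin by a unit vector, and take a subsequential limit as $\tau'\uparrow\tau$. ∎

**Lemma 6 (Width on a product of spheres).** Let $\theta$ be as in Lemma 1(a), with at most $k$ blocks. If $\mathcal Z\subseteq R\mathbb B$ lies in the same product space and $1\le|\mathcal Z|\le2^k$, then
$$\sqrt d\ \mathbb E\max_{z\in\mathcal Z}\langle\theta,z\rangle\ge w(\mathcal Z)-CRk/\sqrt d .$$

*Proof.* Write a standard Gaussian vector $g$ blockwise as $g_j=\chi_j\theta_j$, with the lengths $\chi_j$ independent of $\theta$. Then $\mathbb E(\chi_j-\sqrt d)^2\le2$. By Cauchy–Schwarz,
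$$\langle g,z\rangle-\sqrt d\,\langle\theta,z\rangle\le\Big(\sum_j(\chi_j-\sqrt d)^2\Big)^{1/2}\phi_z(\theta),\qquad \phi_z(\theta):=\Big(\sum_j\langle\theta_j,z_j\rangle^2\Big)^{1/2}.$$
Each $\phi_z$ is $R$-Lipschitz with mean at most $R/\sqrt d$. Lemma 1(a) and a union bound give $\mathbb E\max_z\phi_z\le CR\sqrt{k/d}$. Maximize over $z$ and take expectations. ∎

### B. Proof for Proposition 1

Set $C_1=2/c_1$ and take $C_0\ge C_1^2$. In this proof and in the proofs of both theorems,
$$R:=C_1\epsilon k\sqrt{\delta/m}\le\epsilon\sqrt k .$$
Let $\mathcal D=\prod_j\mathcal D_j$ and $\mathcal H=\{h:\hat x_j+h_j\in(1+\epsilon)\mathcal C_j\text{ for all }j\}$. The set $\mathcal H$ is convex and contains $0$.

For $h\in\mathcal H$ we have $h_j-\epsilon\hat x_j\in\mathcal D_j$, and so
$$\langle g,h\rangle\le\epsilon\sum_j\langle g_j,\hat x_j\rangle+\sum_j\|\operatorname{proj}_{\mathcal D_j}g_j\|\,(\|h_j\|+\epsilon).$$
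Thus $R^{-1}\mathcal H\cap\mathbb S$, if nonempty, has width at most $\sqrt{k\delta}+\epsilon k\sqrt\delta/R\le c_1\sqrt m$. Also $w(\mathcal D\cap\mathbb S)\le\sqrt{k\delta}\le c_1\sqrt m$. Apply Lemma 2 to both sets and rescale. This gives an event $\mathcal G$, of probability at least $1-Ce^{-cm}$, on which
$$\tfrac12\|h\|\le\|Ah\|\le2\|h\|\quad\text{for }h\in\mathcal D, \tag{4}$$
$$\|h\|\le\max\{R,\ 2\|Ah\|\}\quad\text{for }h\in\mathcal H. \tag{5}$$
Since $-\hat x_j\in\mathcal D_j$, inequality (4) also gives
$$\|A_j\hat x_j\|\le2,\qquad \|A_jh_j\|\le2\|h_j\|+4\epsilon\quad\text{if }\hat x_j+h_j\in(1+\epsilon)\mathcal C_j. \tag{6}$$

The pair $(\tau,h)=(1,0)$ is feasible in (3). Every solution therefore has $\tau\le1$ and $h\in\mathcal H$. By (5), $\|h\|\le\max\{R,2\nu\}$. ∎

### C. Proof for Proposition 2

Let $a=(p-q)/\|p-q\|$, and write $p=z+t_pa$ and $q=z+t_qa$ with $z\perp a$. Then $t_p>t_q$ and
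$$t_p+t_q=\frac{\|p\|^2-\|q\|^2}{\|p-q\|}\ge\|p\|-\|q\|\ge\frac{\|p\|}2 .$$
The chord $\mathcal I=\{t:z+ta\in\mathcal P\}$ is a compact interval. If $p\in\mathcal P$ and $q\notin\mathcal P$, then $\max\mathcal I\ge t_p$ and $\min\mathcal I>t_q$. Hence $\max\mathcal I+\min\mathcal I>\|p\|/2$.

Condition on $\Pi A_{-i}$, where $\Pi=I-aa^T$, and put $g=A_{-i}^Ta$. This fixes the compact set
$$\mathcal L=\{h\in\mathcal K:\Pi A_{-i}h\in z-\Pi\mathcal E'\}.$$
If $\mathcal L$ is empty, then $p\notin\mathcal P$. Otherwise, $\mathcal I$ and $\{\langle g,h\rangle:h\in\mathcal L\}$ are within Hausdorff distance $\nu'$. The event in the proposition then implies
$$\Phi(g):=\max_{h\in\mathcal L}\langle g,h\rangle+\min_{h\in\mathcal L}\langle g,h\rangle\ge\frac{\|p\|}2-2\nu'\ge\frac{\|p\|}4 .$$
The function $\Phi$ is $2R$-Lipschitz. It is also odd, so its conditional mean is zero. Lemmas 4 and 1(a) give the stated probability. ∎

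### D. Proof for Theorem 1

If $2\nu\ge R$, the theorem follows from (5). Assume therefore that $2\nu<R$, so that all solutions satisfy $\|h\|\le R$ on $\mathcal G$. Since $C_0$ is large, $m\ge256$.

**Step 1: discretize the parameters.** Let $\Omega=\Omega_\epsilon$ in part (a) and $\Omega=\{\omega\}$ in part (b). Put $\xi=\epsilon m^{-3}$. For $\omega\in\Omega$ and $\tau\in[1/(1+\epsilon),1]$, round each coordinate of $\tau\omega$ up to the grid $1+\xi\mathbb Z$. Call the resulting set of vectors $\Gamma$. Each $\rho\in\Gamma$ has $|\rho_j-1|\le\epsilon$ and $\rho_j\ge1/2$.

In part (a), $|\Gamma|\le(2m^3+1)^k$. In part (b), each rounded coordinate is monotone in $\tau$, so $|\Gamma|\le2km^3+1$. Define
$$u^2=\delta+\log|\Gamma|+6\log m,\qquad r_0=C_3\big(\epsilon+\nu+Ru/\sqrt m\big).$$
We show that, with probability at least $1-C/m$,
$$\|h_i\|\le r_0\quad\text{for all }i\text{ and all solutions with }\omega\in\Omega. \tag{7}$$
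Three constants are chosen in order: $C_2\ge1$ large, $c_2$ small, and $C_3\ge32$ large. We may assume $u\le c_2\sqrt m$, because otherwise $r_0\ge R$.

**Step 2: define two events.** Consider triples $(i,\rho,r)$ with $\rho\in\Gamma$ and $r\in\xi\mathbb Z\cap[r_0,R+\xi]$. There are at most $|\Gamma|m^5$ of them. For each, set
$$\mathcal K=\{h_{-i}:\|h_{-i}\|\le R,\ \hat x_j+h_j\in\rho_j\mathcal C_j\text{ for }j\ne i\},\qquad \mathcal P=A_{-i}\mathcal K-\mathcal E,$$
$$p=rA_i\hat x_i/\|\hat x_i\|,\qquad q=(1-\rho_i)A_i\hat x_i,\qquad \zeta=C_2ru/\sqrt m .$$
Discard the triples for which $\mathcal K$ is empty. Note that $\mathcal P$ is independent of $A_i$, and that $\zeta\ge\epsilon/\sqrt m$.

The set $\mathcal T_i=(\mathcal D_i+[0,1]\hat x_i)\cap\mathbb S$ contains $-\hat x_i/\|\hat x_i\|$ and has width at most $2\sqrt\delta+1\le3u$. Condition on $A_{-i}$ and apply Lemma 3 to $f(z)=\operatorname{dist}(-rz,\mathcal P)/r$. Except with probability $2|\Gamma|m^5e^{-u^2}\le2/m$, all triples satisfy
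$$\operatorname{dist}(p,\mathcal P)\le\operatorname{dist}(-rA_iv,\mathcal P)+\zeta/2\quad\text{for all }v\in\mathcal T_i. \tag{8}$$

Next let $\ell=\lceil(33C_2u)^2\rceil$, which is at most $m$ for small $c_2$. Split the coordinates of $\mathbb R^m$ into $\lceil m/\ell\rceil\le2m/\ell$ groups of size at most $\ell$. Let $\mathcal N$ be the union of $1/2$-nets of the unit spheres of these coordinate subspaces, chosen so that $|\mathcal N|\le m5^\ell$. Every unit vector $y$ has norm at least $\sqrt{\ell/(2m)}$ on some group. Unit vectors within distance $1/2$ have inner product at least $7/8$. Therefore
$$\max_{z\in\mathcal N}\langle y,z\rangle\ge\tfrac12\sqrt{\ell/m}. \tag{9}$$

For $z\in\mathcal N$, put $q_z=q+rz/8$. We have $\nu\le r/32$ and $\zeta\le r/32$. Condition on $A_i$ and apply Proposition 2 with $\mathcal E'=-\mathcal E+\zeta\mathbb B$. The implication
$$\|p\|\ge r/2,\quad\|q_z\|\le r/4,\quad p\in\mathcal P+\zeta\mathbb B\quad\Longrightarrow\quad q_z\in\mathcal P+\zeta\mathbb B \tag{10}$$
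fails with probability at most $2\exp(-cC_3^2u^2)$. There are at most $e^{u^2}5^\ell$ choices of the triple and $z$. For large $C_3$, (10) holds for all of them, except with probability $1/m$.

**Step 3: use optimality.** Assume that $\mathcal G$, (8), and (10) hold. Suppose that some solution $(\tau,h)$ has $\|h_i\|>r_0$.

If $\tau\le1/(1+\epsilon)$, then $h\in\mathcal D$, and (4) gives $\|h\|\le2\nu\le r_0$. So $\tau>1/(1+\epsilon)$. Round $\tau\omega$ up to $\rho\in\Gamma$ and $\|h_i\|$ up to $r\in\xi\mathbb Z$. For this triple, $h_{-i}\in\mathcal K$, and hence $-A_ih_i\in\mathcal P$.

Let $y$ be given by Lemma 5. We claim that
$$\langle y,p'-q\rangle\le\zeta\quad\text{for all }p'\in\mathcal P. \tag{11}$$
Write $p'=\sum_{j\ne i}A_j(x_j-\hat x_j)-e$, where $x_j\in\rho_j\mathcal C_j$, $\|x_j-\hat x_j\|\le R$, and $e\in\mathcal E$. Put $x_i=\rho_i\hat x_i$, so that $p'-q=\sum_jA_j(x_j-\hat x_j)-e$. By (6), $\|A_jx_j\|\le2R+6\le8\sqrt k$ for every $j$.

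Lemma 5 applies to $h_j'=(\tau\omega_j/\rho_j)x_j-\hat x_j$, and $0\le1-\tau\omega_j/\rho_j\le2\xi$. Hence
$$\langle y,p'-q\rangle\le16k^{3/2}\xi\le\epsilon/m\le\zeta,$$
which proves (11).

**Step 4: reach a contradiction.** The vector $v=h_i/\|h_i\|$ lies in $\mathcal T_i$, and $\|A_iv\|\le6$ by (6). Thus $\operatorname{dist}(-rA_iv,\mathcal P)\le6\xi\le\zeta/2$. By (8), $p\in\mathcal P+\zeta\mathbb B$.

By (4) and (6), $\|p\|\ge r/2$ and $\|q_z\|\le2\epsilon+r/8\le r/4$. So (10) places every $q_z$ in $\mathcal P+\zeta\mathbb B$, and (11) gives $\langle y,q_z-q\rangle\le2\zeta$. But (9) gives
$$\max_{z\in\mathcal N}\langle y,q_z-q\rangle\ge\frac r{16}\sqrt{\ell/m}\ge\frac{33}{16}\zeta .$$
This contradiction proves (7).

**Step 5: evaluate the bound.** We have $Ru/\sqrt m=C_1\epsilon k\sqrt\delta\,u/m$ and $k\delta/m\le1$.

In part (a), $u^2\le\delta+Ck\log m$, so $r_0\le C\nu+C\epsilon(1+\kappa_1\sqrt{\log m})$. If $m\le k^3$, then $\log m\le3\log k$. If $m>k^3$, then $\kappa_1\sqrt{\log m}\le k\sqrt{(\log m)/m}\le C$.

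In part (b), $u^2\le\delta+C\log m$. Since $m\ge k\log k$, we have $k\sqrt{\delta\log m}/m\le\sqrt{k(\log m)/m}\le C$. So $r_0\le C(\nu+\epsilon)$.

Combining these estimates with $\|h_i\|\le R$ proves both parts. ∎

### E. Lemmas needed for the proof of Theorem 2

**Lemma 7 (Flat signals).** Under the hypotheses of Theorem 2, the following hold.

a) $\langle\hat x_j,x\rangle\le1$ for all $x\in\mathcal C_j$.

b) Suppose that $z\ne0$, that $x$ maximizes $\langle z,\cdot\rangle$ over a positive multiple of $\mathcal C_1$, and that $\|x-\hat x_1\|\le1/6$. Then $\langle z,\hat x_1\rangle>0$.

c) For some $c_3\in(0,1]$, with probability at least $1-Ce^{-cm}$, we have $A_j\mathcal C_j\supseteq c_3\sqrt{\delta/m}\,\mathbb B$ for all $j$.

*Proof.* Let $\|\cdot\|_*$ be the 1-norm or the nuclear norm, so that $\mathcal C_j=\{x:\|x\|_*\le\sqrt s\}$. The dual norm of $\hat x_j$ is $1/\sqrt s$, which gives (a).

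For (b), scale $z$ to have dual norm one, so that $\langle z,x\rangle=\|x\|_*$. Let $x'$ keep the $s$ largest entries or singular values of $x$. Since $\|x\|_*=\|x'\|_*+\|x-x'\|_*$, we also have $\langle z,x'\rangle=\|x'\|_*$. Best approximation gives $\|x'-\hat x_1\|\le2\|x-\hat x_1\|\le1/3$, and hence $\|x'-\hat x_1\|_*\le\sqrt{2s}/3$. Therefore
$$\langle z,\hat x_1\rangle\ge\|\hat x_1\|_*-2\|x'-\hat x_1\|_*\ge\sqrt s\,\big(1-2\sqrt2/3\big)>0 .$$

For (c) in the matrix case, $\mathcal C_j\supseteq\sqrt{s/N}\,\mathbb B$ and $A_j\mathbb B=\sqrt{n/m}\,\mathbb B$. So $A_j\mathcal C_j\supseteq\sqrt{sN/m}\,\mathbb B$.

In the sparse case, $A_j$ has the law of $\sqrt{n/m}\,(GG^T)^{-1/2}G$. By Lemma 1(d), $A_j\mathcal C_j\supseteq c\sqrt{s\log(en/m)/m}\,\mathbb B$, except with probability $Ce^{-cm}$. The condition $m\le\sqrt{ns}$ gives $\log(en/m)\ge\frac12\log(en/s)$. Take a union bound over the $k\le m$ blocks. ∎

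Let $\mathcal G'$ be the intersection of $\mathcal G$ with the event in Lemma 7(c). For a set $J$ of indices, let $\omega^J$ equal $1$ on $J$ and $1+\epsilon$ elsewhere. Let $\tau_J$ be the corresponding optimal value of (3).

**Lemma 8 (Forced shrinkage).** On $\mathcal G'$, every $J$ with $1\le|J|\le k/2$ satisfies $\tau_J\le1-t_J$, where
$$t_J=\epsilon\min\Big\{\frac14,\ \frac{c_3k\sqrt{\delta/m}}{8\sqrt{|J|}}\Big\}.$$

*Proof.* Set $h_j=-t_J\hat x_j$ for $j\in J$. By (4),
$$\Big\|\sum_{j\in J}A_jh_j\Big\|\le2t_J\sqrt{|J|}\le\frac k2\cdot\frac\epsilon2\cdot c_3\sqrt{\delta/m}.$$
By Lemma 7(c), we can choose $h_j\in(\epsilon/2)\mathcal C_j$ for $j\notin J$ so that $Ah=0$. For these indices, $\hat x_j+h_j\in(1+\epsilon/2)\mathcal C_j$, and $1+\epsilon/2\le(1-t_J)(1+\epsilon)$. Thus $(1-t_J,h)$ is feasible. ∎

### F. Proof for Theorem 2

For part (a), take $J=\{1\}$. On $\mathcal G'$, Lemmas 8 and 7(a) show that every solution has $\langle\hat x_1,h_1\rangle\le-t_J$. Hence $\|h_1\|\ge t_J$.

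For part (b), Step 3 below provides an absolute constant $c_4\in(0,1]$. If $\kappa_1\le16/c_4$, then $\kappa\le C\min\{k\sqrt{\delta/m},1\}$, and part (a) suffices. So assume $\kappa_1>16/c_4$. Together with $m\ge C_0k\delta$, the inequality $\kappa_1\ge1$ implies $k\ge C_0^2$ and $k\ge\sqrt m$.

**Step 1: choose candidate weights.** Put $\mu=c_3/(16C_1)$, $K=\lceil16/\mu^2\rceil$, and $\ell=\lfloor(k-1)/K\rfloor$. For large $C_0$, we have $k/(2K)\le\ell\le k/2$.

Take $\ell$ disjoint groups of $K$ indices from $\{2,\dots,k\}$, and consider the sets with one index from each group. By Hoeffding's inequality, a random such set meets a given one in more than $\mu^2\ell/8$ indices with probability at most $e^{-\mu^4\ell/128}$. Greedy selection yields a fixed family $\mathcal J$ with
$$|\mathcal J|\ge e^{\mu^4\ell/128},\qquad |J\cap J'|\le\mu^2\ell/8\quad\text{for distinct }J,J'\in\mathcal J .$$
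Let $v^J$ have blocks $\hat x_j/\sqrt\ell$ for $j\in J$ and zero blocks elsewhere. These are unit vectors with pairwise inner products at most $\mu^2/8$.

For $C_0\ge K$, the second term attains the minimum in Lemma 8. Thus $t_J\sqrt\ell=2\mu R$ for all $J\in\mathcal J$.

**Step 2: delete the measured direction of the first signal.** Let $a=A_1\hat x_1/\|A_1\hat x_1\|$ and $\Pi=I-aa^T$. Let $\mathcal F$ be the $\sigma$-field generated by $A_1,\Pi A_2,\dots,\Pi A_k$, and put $g=(A_j^Ta)_{j\ge2}$.

Fix $r\in(0,1/6]$. For $J\in\mathcal J$, consider the auxiliary problem
$$\operatorname*{minimize}_{\tau\ge0,\ h}\ \tau\quad\text{subject to}\quad\hat x_j+h_j\in\tau\omega_j^J\mathcal C_j\ \text{ for all }j,\quad \Pi Ah=0,\quad\|h\|\le R,\quad\|h_1\|\le r. \tag{12}$$
The pair $(1,0)$ is feasible. Let $(\bar\tau_J,\bar h^J)$ be the solution for which $\|h\|$ is least. Let $P_j$ be the orthogonal projector onto $\ker(\Pi A_j)$, and set $z^J=(P_j\bar h_j^J)_{j\ge2}$. The vectors $z^J$ are $\mathcal F$-measurable and have norm at most $R$. Define the $\mathcal F$-measurable event
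$$\mathcal W=\big\{\langle v^J,z^J\rangle\le-\mu R\ \text{ for all }J\in\mathcal J\big\}.$$

**Step 3: one candidate correlates with the deleted row.** Condition on $\mathcal F$ and assume $\mathcal W$. Fix $J_0\in\mathcal J$, and suppose that $S$ members $J$ of $\mathcal J$ satisfy $\|z^J-z^{J_0}\|<\mu R/2$. Each has $\langle v^J,z^{J_0}\rangle\le-\mu R/2$. Summing over these members gives
$$S\mu/2\le\Big\|\sum v^J\Big\|\le\sqrt{S+S^2\mu^2/8},$$
so $S\le8/\mu^2$. The vectors $z^J$ therefore include a $(\mu R/2)$-separated set of size at least $\mu^2|\mathcal J|/8$. Because $k\ge C_0^2$ is large, this size is at least $e^{ck}$.

By Lemma 1(c), the set $\{z^J\}$ has width at least $cR\sqrt k$. Here $d=n-m+1\ge m\ge C_0k$, so the loss in Lemma 6 is at most half of that amount. Lemmas 4 and 6 give
$$\mathbb E\Big[\max_J\langle g,z^J\rangle\ \Big|\ \mathcal F\Big]\ge cR\sqrt{k/m}=cC_1\epsilon\kappa_1 .$$
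The maximum is an $R$-Lipschitz function of $g$. By Lemma 1(a), there is $c_4\in(0,1]$, independent of $r$, such that
$$\mathbb P\Big[\mathcal W\ \text{ and }\ \max_J\langle g,z^J\rangle<c_4\epsilon\kappa_1\Big]\le2e^{-ck}. \tag{13}$$

**Step 4: accurate recovery forbids this correlation.** Now take $r=\min\{1/6,\ c_4\epsilon\kappa_1/8\}$. Assume that $\mathcal G'$ holds and that, for every $J\in\mathcal J$, problem (3) with weights $\omega^J$ has a solution $h^J$ with $\|h_1^J\|\le r$. We show that the event in (13) occurs.

By (5), $(\tau_J,h^J)$ is feasible in (12). So $\bar\tau_J\le\tau_J\le1-t_J$, and Lemma 7(a) gives
$$\langle v^J,\bar h^J\rangle\le-t_J\sqrt\ell=-2\mu R .$$
The rows of $\sqrt{m/n}\,A_j$ are orthonormal and $m\le n/C_0$. Hence
$$\|(I-P_j)\hat x_j\|=\sqrt{m/n}\,\|\Pi A_j\hat x_j\|\le2\sqrt{m/n}\le\mu .$$
Replacing $\bar h^J$ by $z^J$ thus changes the inner product with $v^J$ by at most $\mu R$. This proves $\mathcal W$.

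Next, $\hat x_1+h_1^J\ne0$, so $\tau_J>0$. Let $y$ be given by Lemma 5 for $(\tau_J,h^J)$, where now $\mathcal E=\{0\}$. Since $Ah^J=0$, the point $\hat x_1+h_1^J$ maximizes $\langle A_1^Ty,\cdot\rangle$ over $\tau_J\omega_1^J\mathcal C_1$. The matrix $A_1$ has full row rank, so $A_1^Ty\ne0$. Lemma 7(b) now gives $\langle y,a\rangle>0$.

Because $\bar\tau_J\le\tau_J$, Lemma 5 also gives $\langle y,A\bar h^J\rangle\le0$. The vector $A\bar h^J$ is a multiple of $a$, so $\langle a,A\bar h^J\rangle\le0$. Using $g_j\in\ker(\Pi A_j)$ and then (6), we obtain
$$\langle g,z^J\rangle=\sum_{j\ge2}\langle a,A_j\bar h_j^J\rangle\le\|A_1\bar h_1^J\|\le2r+4\epsilon\le c_4\epsilon\kappa_1/2 .$$
This holds for every $J\in\mathcal J$, so the event in (13) occurs.

Consequently, except with probability $Ce^{-cm}+2e^{-ck}\le Ce^{-c\sqrt m}$, there is $J\in\mathcal J$ for which every solution has $\|h_1\|>r$. Since $\kappa\le2\kappa_1$, we have $r\ge c\min\{1,\epsilon\kappa\}$. ∎
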